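# The Radius of Robust Feasibility of Linear Semi-Infinite Programs under General Convex Constraint Data Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs in $n$ variables with arbitrarily many uncertain constraints, each perturbed along its own convex pattern set containing the origin. For a convex ground set, we first give an exact formula for the radius of robust feasibility that needs no interiority, boundedness or constraint qualification. It is evaluated along a chain of at most $n+1$ subspaces, and this bound is sharp. For compact patterns, we then compare the radius with the distance to infeasibility. The two agree if, in each uncertain constraint, the right-hand side alone can increase. If the ground set is closed and the patterns are polytopes or are symmetric about the origin, then $\max\{1,n-1\}$ simultaneous scenarios determine the radius, and this number is optimal. We also extend the formula to mixed-integer programs. Finally, for a convex ground set, we characterize robust weakly efficient solutions without a constraint qualification at every positive uncertainty size below the radius, with at most $n$ exceptions.

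**Key words.** Linear semi-infinite programming, robust optimization, radius of robust feasibility, distance to infeasibility, mixed-integer programming

**AMS subject classifications.** 90C34, 90C31, 90C29, 90C11

## 1. Introduction

We begin with the multi-objective linear semi-infinite program

$$(P)\qquad \operatorname*{V-min}_{x\in X}\ (c_1^\top x,\dots,c_m^\top x)\quad\text{s.t.}\quad \bar v_t^\top x\ge \bar w_t,\ \ \forall t\in T,$$

where $T$ is any nonempty index set and the *ground set* $X\subset\mathbb R^n$ collects requirements that are known exactly.

The vectors $\bar u_t:=(\bar v_t,\bar w_t)$ are usually estimates, and their errors differ from one constraint to another. A balance equation may be exact, a capacity constraint may be uncertain only in its right-hand side, and a zero coefficient usually remains zero. We therefore give each constraint its own *pattern set* $Z_t\subset\mathbb R^{n+1}$. **Throughout, each $Z_t$ is convex and contains the origin.** The uncertainty sets of size $\alpha\ge0$ are $\mathcal U_t(\alpha):=\bar u_t+\alpha Z_t$, and they lead to the robust counterpart

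$$(RP_\alpha)\qquad \operatorname*{V-min}_{x\in X}\ (c_1^\top x,\dots,c_m^\top x)\quad\text{s.t.}\quad v^\top x\ge w,\ \ \forall (v,w)\in\mathcal U_t(\alpha),\ t\in T.$$

Its feasible set $F(\alpha)$ shrinks as $\alpha$ grows. The *radius of robust feasibility* is

$$\rho(X):=\sup\{\alpha\ge0: F(\alpha)\ne\emptyset\}.$$

Goberna, Jeyakumar, Li and Vicente-Pérez [12, Theorem 2.3] treated the case where $X=\mathbb R^n$, $(P)$ is feasible and every $Z_t$ is the Euclidean unit ball. They proved that

$$\rho(\mathbb R^n)=d(0_{n+1},H),\qquad H:=\operatorname{conv}\{\bar u_t:t\in T\}+\mathbb R_+(0_n,-1). \tag{1.1}$$

Their proof identifies the radius with the distance to infeasibility, which had been expressed through the *hypographical set* $H$ in [5]. For multiples of a general compact pattern, they obtained a sufficient condition for feasibility [12, Corollary 2.7].

Chuong and Jeyakumar [7] later gave an exact formula for finitely many constraints sharing a compact pattern with the origin in its interior. Convex constraints were studied in [6, 11], and bounds for conic programs were found in [10]; see the survey [13]. Liers, Schewe and Thürauf [16] introduced constraint-dependent patterns of any dimension, together with integer variables, and developed methods for computing the radius of finite systems. Also related are the duality theory of fractional programs with finitely many ratios [8] and Lewis's structured distance to ill-posedness for finitely many perturbation blocks [15]. To our knowledge, the following questions have not been answered for infinitely many constraints with unrelated patterns.

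I. (*Finding the radius*) What replaces (1.1)?

II. (*Detecting infeasibility by scenarios*) Is the radius still a distance to infeasibility, and how many scenarios are needed to reveal it?

III. (*Removing constraint qualifications*) For which sizes can robust solutions be characterized without a regularity assumption?

Section 2 answers the first question for all patterns and all convex ground sets. Section 3 addresses the second for compact patterns. Ben-Tal and Nemirovski [3] showed, for finitely many constraints, that one scenario reveals robust infeasibility when the feasible sets of all instances lie in a fixed compact set. We assume no such bound, and we find that $n-1$ scenarios can be necessary. Section 4 treats integer variables, and Section 5 addresses the third question. Two geometric lemmas are proved in the appendix.

Our chain of subspaces adapts the facial reduction of Borwein and Wolkowicz [4], and it resembles the successive construction of growth rates in von Neumann–Gale models [17]. The point here is that a single chain serves all sizes $\alpha$ at once. The use of lattice-free sets in Section 4 follows the idea of mixed-integer duality in [1]. We make no claim about computational complexity.

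## 2. Radius of robust feasibility

In this section, $X$ is nonempty and convex, but not necessarily closed.

We first fix some notation. Let $E:=\mathbb R^{n+1}$ and $e:=(0_n,-1)$. For $x\in\mathbb R^n$ and $C\subset\mathbb R^n$, put $\hat x:=(x,-1)$ and $\widehat C:=\{\tau\hat x:\tau>0,\ x\in C\}$. We identify $a=(v,w)\in E$ with the affine function
$$a(x):=\langle a,\hat x\rangle=v^\top x-w,$$
and we say that $x$ *solves* $a$ if $a(x)\ge0$. Let $F_t(\alpha)$ be the set of points of $\mathbb R^n$ that solve every member of $\mathcal U_t(\alpha)$. Thus $F(\alpha)=X\cap\bigcap_{t}F_t(\alpha)$. The orthogonal projection onto a subspace $L$ is $P_L$, and $\operatorname{cone}$ denotes the convex conical hull, including the origin. For subsets of $\mathbb R_+$, we set $\sup\emptyset=0$ and $\inf\emptyset=+\infty$.

A linear subspace $L\subset E$ is *admissible* if it meets $\widehat X$. For such a subspace, let
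$$K_L:=\{a\in L:\langle a,y\rangle\ge0\ \ \forall y\in L\cap\widehat X\}.$$
When $X=\mathbb R^n$, admissibility means that $P_Le\ne0$, and then $K_L=\mathbb R_+P_Le$.

**Definition 2.1. [Lifted hypographical set]** *For an admissible subspace $L$, let*
$$D_L:=\{(P_L\bar u_t,P_Lz):t\in T,\ z\in Z_t\}\cup(K_L\times\{0\}),$$
$$S_L:=\operatorname{cl}\{d/\|d\|:d\in D_L,\ d\neq0\},\qquad H_L:=\operatorname{conv}S_L.$$
*We call $H_L$ the lifted hypographical set on $L$. The critical size of $L$ is*
$$r(L):=\inf\{\alpha>0:\ u+\alpha z=0\ \text{ for some }(u,z)\in H_L\}. \tag{2.1}$$

The set $H_L$ is compact and convex, and it does not depend on $\alpha$. It is nonempty because $0\ne P_Le\in K_L$.

An *$\alpha$-relation on $L$* is an identity $\sum_{j=1}^N\lambda_j(u_j+\alpha z_j)=0$ with $N\ge1$, $\lambda_j>0$ and $(u_j,z_j)\in S_L$. So $r(L)$ is the infimum of the $\alpha>0$ for which such a relation exists.

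Suppose that $r(L)<+\infty$. Choose $\alpha_k$-relations with $0<\alpha_k\to r(L)$, take one pair from each, and let $(u,z)\in S_L$ be a cluster point of these pairs. Any nonzero vector among $u$ and $z$ is called a *critical vector* of $L$. If $r(L)>0$, the infimum in (2.1) is attained, and one may simply take a pair from an $r(L)$-relation.

**Lemma 2.2.** *Let $L$ be admissible.*

(i) *If $\alpha>0$ and there is no $\alpha$-relation on $L$, then*
$$O_L(\alpha):=\{y\in L:\langle u+\alpha z,y\rangle>0\ \ \forall(u,z)\in H_L\}$$
*is nonempty, open in $L$, and contained in $\widehat{F(\alpha)}$.*

(ii) *If $q$ is a critical vector of $L$ and $\beta>r(L)$, then $L\cap\widehat{F(\beta)}\subset q^\perp$.*

*Proof.* (i) The compact convex set $\{u+\alpha z:(u,z)\in H_L\}\subset L$ does not contain the origin. Hence $O_L(\alpha)$ is nonempty by strict separation, and open in $L$ by compactness.

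Each $y\in O_L(\alpha)$ satisfies $\langle a,y\rangle\ge0$ for all $a\in K_L$. The bipolar theorem in $L$ therefore gives $O_L(\alpha)\subset\operatorname{cl}(L\cap\widehat X)$. A convex subset of $L$ and its closure have the same interior in $L$, so $O_L(\alpha)\subset\widehat X$. Finally, for $y\in O_L(\alpha)$, $t\in T$ and $z\in Z_t$,
$$\langle\bar u_t+\alpha z,y\rangle=\langle P_L\bar u_t+\alpha P_Lz,y\rangle\ge0 .$$
Thus $y\in\widehat{F(\alpha)}$.

(ii) For any $\beta>0$ and any $x\in F(\beta)$ with $\hat x\in L$, we have
$$u(x)+\gamma z(x)\ge0\qquad\forall (u,z)\in H_L,\ \gamma\in[0,\beta]. \tag{2.2}$$
Indeed, this holds on $D_L$, and it is preserved by positive scaling, limits and convex combinations.

Evaluating an $\alpha$-relation with $0<\alpha<\beta$ at $x$ gives
$$0=\sum_j\lambda_j\Big[\Big(1-\frac\alpha\beta\Big)u_j(x)+\frac\alpha\beta\big(u_j(x)+\beta z_j(x)\big)\Big].$$
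By (2.2), both terms in each bracket are nonnegative. Hence $u_j(x)=z_j(x)=0$ for all $j$. When $\beta>r(L)$, this applies to all but finitely many of the relations used to define $q$. Passing to the limit yields $q(x)=0$. □

We now construct a *reduction chain*, starting from $L_0:=E$. Given an admissible $L_i$, stop if $r(L_i)=+\infty$. Otherwise, choose a critical vector $q_i$ of $L_i$ and set
$$L_{i+1}:=L_i\cap q_i^\perp .$$
Stop if $L_{i+1}$ is not admissible. Let $L_0,\dots,L_s$ be the admissible subspaces obtained. Since $\dim L_i=n+1-i$ and $0\notin\widehat X$, we have $s\le n$. Put
$$\rho_{-1}:=0,\qquad \rho_i:=\max_{0\le j\le i}r(L_j)\quad(0\le i\le s).$$

**Theorem 2.3. [Radius of robust feasibility: general patterns]** *Let $X$ be nonempty and convex, let $T$ be arbitrary, and let each $Z_t$ be a convex set containing the origin. Then every reduction chain has the following properties.*

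(i) *The radius is given by*
$$\rho(X)=\max_{0\le i\le s}r(L_i)=\max\{r(L):L\text{ admissible}\}. \tag{2.3}$$

(ii) *If $0\le i\le s$ and $\rho_{i-1}<\alpha<\rho_i$, then $\operatorname{aff}F(\alpha)=\{x:\hat x\in L_i\}$. In particular, $\dim F(\alpha)=n-i$.*

*Proof.* If $L$ is admissible and $0<\alpha<r(L)$, then $F(\alpha)\neq\emptyset$ by Lemma 2.2(i). Hence $r(L)\le\rho(X)$ for every admissible $L$.

On the other hand, Lemma 2.2(ii) and induction on $i$ show that
$$\widehat{F(\beta)}\subset L_i\quad\text{whenever }L_i\text{ is defined and }\beta>\rho_{i-1}. \tag{2.4}$$
If $\rho_s=+\infty$, then (i) is already proved. Otherwise $L_{s+1}$ is defined and does not meet $\widehat X$. By (2.4), $F(\beta)=\emptyset$ for all $\beta>\rho_s$. So $\rho(X)\le\rho_s$, which proves (i).

In (ii) we have $\rho_i=r(L_i)$. Lemma 2.2(i) and (2.4) give
$$O_{L_i}(\alpha)\subset\widehat{F(\alpha)}\subset L_i .$$
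Thus $\widehat{F(\alpha)}$ spans $L_i$, and (ii) follows. □

The next two examples explain the form of (2.3). The first shows that the chain cannot be shortened.

**Example 2.4.** Let $X=\mathbb R^n$, and consider
$$(t+\alpha\zeta_t)x_t\ge0\quad(t=1,\dots,n),\qquad -\sum_{t=1}^nx_t\ge-(n+1)+\alpha\zeta_{n+1},$$
where all $\zeta_t\in[-1,1]$. Then
$$F(\alpha)=\Big\{x\in\mathbb R^n_+:\ x_t=0\text{ for }t<\alpha,\ \ \sum_t x_t\le n+1-\alpha\Big\}.$$
Hence $\rho(X)=n+1$, and $\dim F(\alpha)=n-i$ for $i<\alpha<i+1$. By Theorem 2.3(ii), every chain has $s=n$ and $r(L_i)=i+1$. Only its last member gives the radius.

**Example 2.5.** Let $X$ be the unit simplex and let $A$ be an $n\times n$ matrix with positive entries. The constraints $x_t+\alpha\zeta_t(Ax)_t\ge0$, $|\zeta_t|\le1$, give $F(\alpha)=\{x\in X:x\ge\alpha Ax\}$. By the Collatz–Wielandt formula, $1/\rho(X)$ is the Perron eigenvalue of $A$. So rational polyhedral data can have an irrational radius. Such a value cannot be obtained by minimizing the Minkowski function of a rational polytope over a rational polyhedron.

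**Remark 2.6.** Theorem 2.3 also covers any family of constraints $g(x)+\alpha h(x)\le0$, where $g,h:\mathbb R^n\to\mathbb R$ are convex and $h\ge0$. For each such constraint, take the negatives of the affine minorants of $g$ as nominal vectors, and the negatives of the affine minorants of $h$ as their pattern set.

When the patterns are multiples of one compact set, no chain is needed. The following result treats the model of [12, Corollary 2.7], with convex $Z$, exactly.

**Proposition 2.7. [Proportional patterns]** *Let $X=\mathbb R^n$ and $F(0)\ne\emptyset$. Let $Z_t=\theta_tZ$, where $Z$ is compact and convex, $0\in Z$, and the numbers $\theta_t\ge0$ are not all zero. Put*
$$H^\theta:=\operatorname{conv}\{\bar u_t/\theta_t:\theta_t>0\}+\operatorname{cone}\big(\{e\}\cup\{\bar u_t:\theta_t=0\}\big).$$
*If some point of $F(0)$ solves every $z\in Z$, then $\rho(X)=+\infty$. Otherwise,*
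$$\rho(X)=\inf\{\alpha\ge0:\ 0\in\operatorname{cl}H^\theta+\alpha Z\}.$$

*Proof.* Let $g(y):=\inf_{h\in H^\theta}\langle h,y\rangle$ and $\sigma(y):=\max_{z\in Z}\langle -z,y\rangle\ge0$. Then $x\in F(\alpha)$ if and only if $g(\hat x)\ge\alpha\sigma(\hat x)$. The first assertion follows, so assume that $\sigma(\hat x)>0$ on $F(0)$.

If $0\in\operatorname{cl}H^\theta+\alpha Z$, then $g\le\alpha\sigma$. Hence $F(\beta)=\emptyset$ for every $\beta>\alpha$.

If the origin is not in this closed convex set, separation gives $y$ with $g(y)>\alpha\sigma(y)$. As $g(y)$ is finite, $\langle e,y\rangle\ge0$. Take $x_0\in F(0)$ and put $y':=y+\varepsilon\hat x_0$ with $\varepsilon>0$. Then $g(y')\ge g(y)$ and $\langle e,y'\rangle>0$. By continuity of $\sigma$, we have $g(y')>\alpha\sigma(y')$ for small $\varepsilon$. Hence $y'\in\widehat{F(\alpha)}$, and $F(\alpha)\neq\emptyset$. □

Taking $\theta_t\equiv1$ and the Euclidean unit ball for $Z$ recovers (1.1).

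## 3. Distance to infeasibility

In this section, all patterns are compact. We ask whether the infeasibility of the robust counterpart can be seen on a few instances of the uncertain program.

A *scenario of size $\beta$* is a family $(a_t)_{t\in T}$ with $a_t\in\mathcal U_t(\beta)$. Its solutions are the points that solve every $a_t$. For $Y\subset\mathbb R^n$ and $k\ge1$, define
$$\delta_k(Y):=\inf\{\beta\ge0:\text{ some }k\text{ scenarios of size }\beta\text{ have no common solution in }Y\}.$$
Thus $\delta_1(X)$ is the distance to infeasibility. For Euclidean unit balls, the proof of (1.1) in [12] shows that $\rho(\mathbb R^n)=\delta_1(\mathbb R^n)$.

Let
$$F_t^*:=\bigcup_{\varepsilon>0}F_t(\varepsilon),\qquad X_*:=X\cap\bigcap_{t\in T}F_t^*.$$
Each $F_t^*$ is convex, being a nested union of convex sets. Since $Z_t$ is compact, $x\in F_t^*$ if and only if either $\bar u_t(x)>0$, or $\bar u_t(x)=0$ and $x$ solves every $z\in Z_t$. So $X_*$ consists of the nominal solutions whose active constraints cannot be violated by any perturbation.

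We say that $Z_t$ is *tightening* if $(0_n,\varepsilon)\in Z_t$ for some $\varepsilon>0$, which may depend on $t$. We call $Z_t$ *tame* if it is compact and either it is tightening or $\operatorname{cone}Z_t$ is polyhedral. Polytopes are tame. So are compact patterns with the origin in their relative interior, including those symmetric about the origin.

Our first lemma shows that one realization suffices for all but finitely many constraints.

**Lemma 3.1.** *Let $Y$ be convex and suppose that $Y\cap\bigcap_tF_t(\alpha)=\emptyset$. Then there are a finite set $J\subset T$ and vectors $a_t\in\mathcal U_t(\alpha)$, $t\notin J$, such that the system*
$$x\in Y,\qquad a_t(x)\ge0\ \ (t\notin J),\qquad x\in F_t(\alpha)\ \ (t\in J) \tag{3.1}$$
*has no solution.*

*Proof.* We may assume that $Y\neq\emptyset$. Consider the auxiliary system with ground set $Y$, with the members of $\bigcup_t\mathcal U_t(\alpha)$ as nominal vectors, and with zero patterns. It is infeasible.

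Let $M$ be a subspace that meets $\widehat Y$. Lemma 2.2(i), applied to the auxiliary system, gives finitely many unit vectors $b_j\in M$ and numbers $\lambda_j>0$ with $\sum_j\lambda_jb_j=0$. Each $b_j$ either is nonnegative on $M\cap\widehat Y$, or has the form
$$b_j=\lim_{k\to\infty}\frac{P_Ma^k}{\|P_Ma^k\|},\qquad a^k\in\mathcal U_{t_k}(\alpha).$$
Fix one such sequence for each $b_j$ of the second kind. Suppose that $x\in Y$, that $\hat x\in M$, and that $x$ solves infinitely many terms of each sequence. Then $b_j(x)\ge0$ for all $j$, so $b_j(x)=0$ for all $j$. In particular, $\hat x\in M\cap b_1^\perp$.

Start with $M=E$, and repeatedly replace $M$ by $M\cap b_1^\perp$. After at most $n+1$ steps, $M$ misses $\widehat Y$. We have then collected finitely many sequences, and no point of $Y$ solves infinitely many terms of each of them.

After passing to subsequences, the indices $t_k$ in each sequence are either constant or pairwise distinct. Let $J$ be the set of the constant indices. Visit the other sequences cyclically. At each visit, select a term whose index is outside $J$ and has not been used before. This is possible because only finitely many indices are excluded at each stage.

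Let $a_t$ be the selected term with index $t$ if there is one, and let $a_t:=\bar u_t$ otherwise. A solution of (3.1) would solve infinitely many terms of every sequence, which is impossible. □

The remaining constraints are handled one at a time.

**Lemma 3.2.** *Let $0<\alpha<\beta$, and let $C$ be a convex set disjoint from $F_t(\alpha)$.*

(i) *Some member of $\mathcal U_t(\beta)$ has no solution in $C\cap F_t^*$.*

(ii) *If $Z_t$ is tightening or equals $\{0\}$, some member of $\mathcal U_t(\beta)$ has no solution in $C$.*

(iii) *If $Z_t$ is tame, finitely many members of $\mathcal U_t(\beta)$ have no common solution in $C$.*

*Proof.* We may assume that $C\neq\emptyset$. The function $\bar u_t(x)+\alpha z(x)$ is affine in each of $x$ and $z$, and $Z_t$ is compact and convex. The minimax theorem [19] therefore gives
$$\min_{z\in Z_t}\sup_{x\in C}\,[\bar u_t(x)+\alpha z(x)]=\sup_{x\in C}\min_{z\in Z_t}\,[\bar u_t(x)+\alpha z(x)]\le0.$$
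Fix $z\in Z_t$ with $\bar u_t+\alpha z\le0$ on $C$.

(i) Let $a:=\bar u_t+\beta z$, and suppose that $x\in C\cap F_t^*$ solves $a$. Then
$$0\ge\bar u_t(x)+\alpha z(x)=\Big(1-\frac\alpha\beta\Big)\bar u_t(x)+\frac\alpha\beta\,a(x).$$
Both terms on the right are nonnegative, so $\bar u_t(x)=0$. Since $x\in F_t^*$, it solves every member of $Z_t$. Hence $x\in F_t(\alpha)$, a contradiction.

(ii) If $Z_t=\{0\}$, take $\bar u_t$. If $(0_n,\varepsilon)\in Z_t$ with $\varepsilon>0$, take $\bar u_t+\alpha z+(\beta-\alpha)(0_n,\varepsilon)$. This vector lies in $\mathcal U_t(\beta)$ by convexity, and it is negative on $C$.

(iii) By (ii), we may assume that $\operatorname{cone}Z_t$ is generated by $z^1,\dots,z^N\in Z_t$. Every common solution of $\bar u_t$ and the vectors $\bar u_t+\beta z^l$ lies in $F_t^*$. It suffices to add the vector from (i). □

**Theorem 3.3. [Radius of robust feasibility and distance to infeasibility]** *Let $X$ be convex, let $T$ be arbitrary, and let all patterns be compact.*

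(i) *We have $\rho(X)=\delta_1(X_*)$.*

(ii) *If each $Z_t$ is tightening or equals $\{0\}$, then $\rho(X)=\delta_1(X)$.*

(iii) *If $X$ is closed and each $Z_t$ is tame, then $\rho(X)=\delta_k(X)$ for $k=\max\{1,n-1\}$.*

*Proof.* If $0\le\beta<\alpha<\rho(X)$, a point of $F(\alpha)$ lies in $X_*$ and solves every scenario of size $\beta$. So each of the three distances is at least $\rho(X)$.

Conversely, let $\rho(X)<\alpha<\beta$. Put $Y:=X_*$ in case (i), and $Y:=X$ otherwise. Lemma 3.1 gives an infeasible system (3.1), which we modify for each $t\in J$ in turn.

Let $C$ be the set defined by all conditions of the current system except $x\in F_t(\alpha)$. It is convex and disjoint from $F_t(\alpha)$. We replace the condition $x\in F_t(\alpha)$ by members of $\mathcal U_t(\beta)$, keeping the system infeasible.

- In case (i), $C\subset F_t^*$, so one member suffices by Lemma 3.2(i).
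- In case (ii), one member suffices by Lemma 3.2(ii).
- In case (iii), finitely many members suffice by Lemma 3.2(iii). Here $C$ is closed and $\mathcal U_t(\beta)$ is convex, so Lemma A.1 reduces their number to $k$.

The final system contains one member of each $\mathcal U_t(\beta)$ in cases (i) and (ii), and at most $k$ members in case (iii). With repetitions where necessary, these form the required scenarios. Letting $\beta\downarrow\rho(X)$ completes the proof. □

The number $n-1$ cannot be lowered, even with a single uncertain constraint whose pattern is a ball in a coordinate subspace.

**Example 3.4.** Let $n\ge3$, $d:=n-1$ and $X=\mathbb R^n$. Define $f_1(x):=x_1$ and $f_{i+1}(x):=x_{i+1}+\sqrt{x_nf_i(x)}$ for $1\le i<d$, and let
$$C:=\{x:\ x_n\ge0,\ f_1(x)\ge0,\ \dots,\ f_{d-1}(x)\ge0,\ f_d(x)\ge1\}.$$
The geometric mean is continuous, concave and nondecreasing on $\mathbb R^2_+$. By induction, each $f_i$ is continuous and concave on the closed convex set defined by the preceding inequalities. So $C$ is closed and convex, and it is described by countably many linear constraints. Give these constraints zero patterns, and add
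$$-x_1+\alpha\sum_{i=2}^d\zeta_ix_i\ge0,\qquad\|\zeta\|\le1. \tag{3.2}$$
The $d$th unit vector is nominally feasible. For $\alpha>0$, a robust feasible point would satisfy $x_1=\dots=x_d=0$, and hence $f_d(x)=0$. Thus $\rho(X)=0$.

Now take $d-1$ realizations of (3.2), of any size. Their left-hand sides vanish at a common nonzero $y\in\mathbb R^d$. Scale $y$ so that its first nonzero coordinate, say $y_i$, equals $1$. At $x=(y,\tau)$ with $\tau\ge0$, we have $f_j=0$ for $j<i$ and $f_i=1$. For $j>i$, we have $f_j\to+\infty$ as $\tau\to+\infty$. Hence $(y,\tau)\in C$ for large $\tau$. We conclude that
$$\rho(X)=\delta_{n-1}(X)=0,\qquad \delta_{n-2}(X)=+\infty .$$

Tameness cannot be omitted from Theorem 3.3(iii) either.

**Example 3.5.** Let $X=\mathbb R$, and take one constraint with $\bar u=0$. Let its pattern be the closed unit disc centred at $(1,0)$. The minimum of $z(x)$ over the disc is $x-\sqrt{x^2+1}<0$, so $\rho(X)=0$. Every nonzero point of the disc has a positive first coordinate. Hence any finite set of realizations is solved by all large $x$, and $\delta_k(X)=+\infty$ for every $k$.

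## 4. Mixed-integer programs

We now let $X=G\cap(\mathbb Z^p\times\mathbb R^{n-p})$, where $G$ is convex and $1\le p\le n$. A *convex cover* is a list of $2^p$ convex sets $C_j\subset\mathbb R^p$ whose union contains $\mathbb Z^p$. It determines the convex ground sets
$$G_j:=G\cap(C_j\times\mathbb R^{n-p}).$$
The radius $\rho(G_j)$ is given by (2.3), or is zero if $G_j$ is empty.

**Theorem 4.1. [Radius of robust feasibility: integer variables]** *For $X$ as above and arbitrary $T$,*
$$\rho(X)=\min_{\text{convex covers}}\ \max_{1\le j\le2^p}\rho(G_j).$$
*If all patterns are compact, then $\rho(X)=\delta_{2^p}(X_*)$. If, in addition, each pattern is tightening or equals $\{0\}$, then $\rho(X)=\delta_{2^p}(X)$.*

*Proof.* Every convex cover satisfies $X\subset\bigcup_jG_j$, so $\rho(X)\le\max_j\rho(G_j)$. As in Theorem 3.3, both distances are at least $\rho(X)$. We may therefore assume that $\rho(X)<+\infty$.

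Let $\Omega$ be the projection onto the first $p$ coordinates of
$$\bigcup_{\beta>\rho(X)}\Big(G\cap\bigcap_{t}F_t(\beta)\Big).$$
The union is nested, so $\Omega$ is convex. By the definition of $\rho(X)$, it contains no integer point. Lemma A.2 gives a convex cover whose members are disjoint from $\Omega$. For this cover, $\rho(G_j)\le\rho(X)$ for every $j$, which proves the formula.

Keep this cover, and let $\beta>\rho(X)$. For compact patterns, Theorem 3.3(i) gives, for each $j$, a scenario of size $\beta$ with no solution in $(G_j)_*$. These $2^p$ scenarios have no common solution in $X_*\subset\bigcup_j(G_j)_*$. The last assertion follows in the same way from Theorem 3.3(ii). □

The number $2^p$ of scenarios is optimal.

**Example 4.2.** Let $X=\mathbb Z^p$ and $c:=(\frac12,\dots,\frac12)$. Consider the single constraint
$$1+\alpha\big(\zeta^\top(x-c)-\eta\big)\ge0,\qquad\|(\zeta,\eta)\|\le1.$$
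Its pattern is tightening, $X_*=X$, and $\rho:=\rho(X)=(1+p/4)^{-1/2}$. The vectors $y_x:=\rho\,(x-c,-1)$, for $x\in\{0,1\}^p$, are distinct unit vectors. If a realization of size $\beta$ is violated at two distinct vertices $x$ and $x'$, then $\|y_x+y_{x'}\|>2\rho/\beta$. This is impossible when $\beta$ exceeds $\rho$ only slightly. Hence $\delta_{2^p-1}(X)>\rho$. Adding continuous variables that do not appear in the constraint gives the same conclusion for every $n\ge p$.

## 5. Robust optimality and duality

We return to a nonempty convex ground set and fix a reduction chain. A point $\bar x\in F(\alpha)$ is *weakly efficient* for $(RP_\alpha)$ if no $x\in F(\alpha)$ satisfies $c_j^\top x<c_j^\top\bar x$ for all $j$. When $X=\mathbb R^n$ and $F(\alpha)\neq\emptyset$, the *Farkas–Minkowski constraint qualification* (FMCQ) requires the cone
$$K(\alpha):=\operatorname{cone}\Big(\{e\}\cup\bigcup_t\mathcal U_t(\alpha)\Big)$$
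to be closed.

Every $\alpha\in(0,\rho(X))$ other than $\rho_0,\dots,\rho_{s-1}$ lies in an interval $(\rho_{i-1},\rho_i)$. The next theorem therefore omits at most $n$ sizes in $(0,\rho(X))$.

**Theorem 5.1. [Robust solutions without a constraint qualification]** *Let $\rho_{i-1}<\alpha<\rho_i$ and $L:=L_i$.*

(i) *A point $\bar x\in F(\alpha)$ is weakly efficient if and only if there are $\lambda\in\mathbb R^m_+\setminus\{0\}$, $\mu\ge0$ and $(u,z)\in H_L$ such that*
$$\sum_{j=1}^m\lambda_j(c_j,c_j^\top\bar x)-\mu(u+\alpha z)\in L^\perp .$$

(ii) *If $X=\mathbb R^n$, $T$ is finite and all patterns are tame, then $(RP_\alpha)$ satisfies the FMCQ.*

*Proof.* Let $B:=\{u+\alpha z:(u,z)\in H_L\}$. Since $\alpha<r(L)$, this compact convex set misses the origin. Hence the convex cone $\mathbb R_+B$ is closed.

(i) By Lemma 2.2(i), (2.2) and (2.4),
$$O_L(\alpha)\subset\widehat{F(\alpha)}\subset\{y\in L:\langle b,y\rangle\ge0\ \ \forall b\in B\}=\operatorname{cl}O_L(\alpha).$$
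By the bipolar theorem, $a\in E$ is nonnegative on $F(\alpha)$ if and only if $P_La\in\mathbb R_+B$.

Since $F(\alpha)$ is convex, separation in $\mathbb R^m$ shows that $\bar x$ is weakly efficient exactly when it minimizes $\sum_j\lambda_jc_j^\top x$ over $F(\alpha)$ for some $\lambda\in\mathbb R_+^m\setminus\{0\}$. It remains to take $a=\sum_j\lambda_j(c_j,c_j^\top\bar x)$.

(ii) Fix $\alpha'\in(\rho_{i-1},\alpha)$ and $b\in L^\perp$. By (2.4), the convex set $\{x:b(x)<0\}$ misses $F(\alpha')$. Apply Lemma 3.2(iii) to each $t\in T$ in turn, as in the proof of Theorem 3.3. This gives finitely many members of $\bigcup_t\mathcal U_t(\alpha)$ whose common solutions all solve $b$. They have a common solution because $F(\alpha)\ne\emptyset$. So Farkas' lemma gives $b\in K(\alpha)$. Consequently,
$$K(\alpha)=L^\perp+P_LK(\alpha).$$

Next, we show that the closure in the definition of $S_L$ adds no point. The ray $K_L=\mathbb R_+P_Le$ contributes one normalized pair. If $P_L\bar u_t\ne0$, the normalized pairs of index $t$ form a continuous image of the compact set $Z_t$. If $P_L\bar u_t=0$, then $\bar u_t$ vanishes on the nonempty set $F(\alpha)$, so $Z_t$ is not tightening. The normalized pairs of index $t$ are then the pairs $(0,z)$ with $z$ a unit vector in the polyhedral cone $P_L\operatorname{cone}Z_t$. Each of these finitely many sets is closed.

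It follows that $P_LK(\alpha)=\mathbb R_+B$. Therefore $K(\alpha)$ is closed. □

**Remark 5.2.** In case (ii), the optimality and duality results [12, Theorems 3.3, 3.6, 4.2 and 4.5] apply with no constraint qualification to be checked. Exceptional sizes do occur. For the constraint $x_1+\alpha\zeta^\top x\ge0$, $\|\zeta\|\le1$, on $\mathbb R^2$, the radius is infinite, but $(0,1,0)\in\operatorname{cl}K(1)\setminus K(1)$.

## Appendix

We prove here the two geometric lemmas used above. The first relies on the following standard facts, in which $A\subset E$ is finite and $Q$ is its set of common solutions.

- **Farkas' lemma.** The set $Q$ is empty if and only if $-e\in\operatorname{cone}A$. If $Q\ne\emptyset$, then $b\in E$ is nonnegative on $Q$ if and only if $b\in\operatorname{cone}(A\cup\{e\})$.
- **Polyhedral separation** [18, Theorem 20.2]. If $Q\neq\emptyset$ is disjoint from a nonempty convex set $C$, then some affine function is nonnegative on $Q$, nonpositive on $C$, and not identically zero on $C$.

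**Lemma A.1.** *Let $C\subset\mathbb R^n$ be closed and convex. Let $A\subset E$ be a nonempty finite set with no common solution in $C$. Then there are at most $\max\{1,\dim C-1\}$ members of $\operatorname{conv}A$ with no common solution in $C$.*

*Proof.* We use induction on $d:=\dim C$, the case $C=\emptyset$ being trivial. If $Q=\emptyset$, then $\operatorname{conv}A$ contains a negative constant function, and we are done.

Otherwise, let $f$ be given by polyhedral separation. By Farkas' lemma, $f=\mu a+\mu_0e$ with $a\in\operatorname{conv}A$ and $\mu,\mu_0\ge0$. As $f$ takes a negative value, $\mu>0$. Hence $a\le0$ on $C$, and $a$ is negative somewhere on $C$. The solutions of $a$ in $C$ thus form the closed convex set
$$C':=\{x\in C:a(x)=0\},\qquad\dim C'<d .$$
If $C'=\emptyset$, then $a$ suffices. If $d\ge3$, we take $a$ together with the at most $d-2$ members that the induction hypothesis provides for $C'$.

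It remains to treat $d\le2$ with $C'\neq\emptyset$. By induction, some $b\in\operatorname{conv}A$ is negative on $C'$. We claim that $ka+b<0$ on $C$ for some $k\in\mathbb N$. Then $(ka+b)/(k+1)$ is the required member.

Suppose not. Then there are $x_k\in C$ with $b(x_k)\ge-ka(x_k)\ge0$. Fix $x_0\in C'$, and put
$$\tau_k:=\frac{|b(x_0)|}{b(x_k)+|b(x_0)|},\qquad y_k:=x_0+\tau_k(x_k-x_0)\in C .$$
Then $b(y_k)=0$ and $|a(y_k)|=\tau_k|a(x_k)|\le|b(x_0)|/k$. So $a$ has supremum $0$ on $I:=\{x\in C:b(x)=0\}$.

Since $b(x_0)\neq0$, the closed convex set $I$ has dimension at most one. It is therefore a polyhedron, and the supremum is attained. This gives a point of $C'$ at which $b$ vanishes, a contradiction. □

The second lemma uses three published results.

- **Lovász's theorem** (see [2]). A convex set in $\mathbb R^k$ whose interior is nonempty and contains no integer point lies in a polyhedron whose interior contains no integer point.
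- **Kakutani's lemma** [14]. Two disjoint convex sets lie, respectively, in two complementary convex sets.
- **Doignon's theorem** [9]. If finitely many convex sets in $\mathbb R^p$ have no common integer point, then some subfamily of at most $2^p$ of them has none.

**Lemma A.2.** *If $\Omega\subset\mathbb R^p$ is convex and contains no integer point, then $\mathbb Z^p$ is covered by $2^p$ convex sets disjoint from $\Omega$.*

*Proof.* We first show that, for every affine subspace $V$, finitely many convex sets disjoint from $\Omega$ cover $V\cap\mathbb Z^p$. We use induction on $\dim V$. The assertion is clear if $V$ contains at most one integer point. Otherwise, we may replace $V$ by $\operatorname{aff}(V\cap\mathbb Z^p)$, and identify the pair $(V,V\cap\mathbb Z^p)$ with $(\mathbb R^k,\mathbb Z^k)$ for some $k\ge1$.

The set $\Omega\cap V$ lies in a polyhedron of $V$ whose interior in $V$ contains no integer point. Indeed, a hyperplane will do if $\Omega\cap V$ has empty interior, and Lovász's theorem applies otherwise. Write this polyhedron as $\{x\in V:f_l(x)\ge0,\ l=1,\dots,N\}$, where the $f_l$ are nonconstant affine functions on $V$.

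Every integer point of $V$ satisfies $f_l\le0$ for some $l$. The sets $\{x\in V:f_l(x)<0\}$ are convex and disjoint from $\Omega$. The induction hypothesis applies to the hyperplanes $\{x\in V:f_l(x)=0\}$. This proves the assertion.

Now take $V=\mathbb R^p$. By Kakutani's lemma, each member of the finite cover can be enlarged to a convex set that is still disjoint from $\Omega$ and has a convex complement. These complements have no common integer point. By Doignon's theorem, some subfamily of at most $2^p$ of them has none. The corresponding enlarged sets cover $\mathbb Z^p$. □
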